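# Approximate Convexity Characterizes Robust Behavioral Shaping in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In behavioral shaping, a teacher rewards narrower and narrower sets of behaviors until the learner produces a target behavior. Chhabra, Stefankovic, and Jacobs (2007) modeled this as search with nested membership oracles and conjectured that it can be efficient only for convex concepts. We determine, for every class of bounded regular open sets in $\mathbb{R}^d$ with $d$ fixed, whether shaping helps *robustly*, meaning that it still helps when each concept may be replaced by an intersection of slightly distorted affine copies of itself. There are only two possibilities. In the first, for small distortions, the distorted concepts fill a fixed fraction of their convex hulls. A single agent that knows nothing about the class then finds a target of relative volume $1/R$ with $O(\log R)$ expected queries. In the second, however small the distortions, every agent needs $\Omega(R)$ queries on some shaping sequence, which is the cost of blind search. For classes closed under intersections and similarities the conjecture holds literally: shaping helps on all sequences if and only if every concept is convex.

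**Keywords:** shaping; convexity; membership queries; computational learning theory

## Introduction

A behavior that an animal almost never produces cannot be taught by waiting for it and then rewarding it. Trainers instead reward a broad range of behaviors and tighten the criterion step by step (Skinner, 1938). Chhabra, Stefankovic, and Jacobs (2007) formalized this procedure. Behaviors are points, criteria are nested sets called concepts, and the learner must find a point of the last set, which occupies a fraction $1/R$ of the first. Blind search takes about $R$ trials. They proved that $O(\log R)$ trials suffice when the concepts are intervals, and that order $R$ trials can be necessary when they are unions of two intervals. They concluded by conjecturing that shaping can be efficient only when the concepts are convex.

The goal of this paper is to settle this conjecture for concepts in Euclidean space. Some care is needed in stating it. Consider a teacher who rewards a thin strip around a parabola, and then smaller and smaller parts of that strip. These concepts are far from convex, but an agent that knows the parabola can straighten it and proceed as in the convex case. Its success, however, depends on perfect calibration. Suppose that the teacher takes two slightly miscalibrated readings of each behavior and gives a reward only if both pass. Two slightly different parabolic strips can overlap in two small, distant patches, and the agent now faces the two-interval example. Convex concepts do not have this weakness.

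We therefore ask which classes can be shaped when every concept may be replaced by an intersection of slightly distorted affine copies of itself. Our main result (Theorem 4) answers this for an arbitrary class of bounded regular open sets in fixed dimension. No smoothness, symmetry, or bound on VC dimension is assumed. The following statements are equivalent, each being asserted for some positive amount of distortion:

1. Some agent uses $o(R)$ expected queries on every shaping sequence of distorted concepts.
2. One particular simple agent uses $O(\log R)$ expected queries on every such sequence.
3. The distorted concepts fill a fixed fraction of their convex hulls.
4. For every concept and every two points, there is a third point that lies in each distorted copy containing the first two.

Thus convexity up to a constant factor is both necessary and sufficient, and no intermediate rate such as $\sqrt R$ survives small distortions. For classes closed under intersections and similarities, we also prove the conjecture with exact convexity and with no distortions (Theorem 5).

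The closest earlier work is the paper cited above and its longer version (Chhabra, Jacobs, & Stefankovic, 2007), which gives agents for rectangles, ellipsoids of bounded eccentricity, and convex bodies. We borrow two ideas from these papers: using rewarded points to enclose the current concept, and hiding the target behind a decoy. Their negative results concern unions of intervals, and we know of no earlier necessary condition that applies to general geometric classes. Recent bounds on membership query complexity (Vempala, 2026; Liu, Peng, Stepin, & Tang, 2026) take convexity as given. Hanneke, Mehrotra, Velegkas, and Zampetakis (2026) characterize learning from positive examples and membership queries, a related problem with a single concept.

Statement 4 resembles Menger's (1928) definition of convexity, except that the third point need not lie between the other two. Convex hulls of approximately convex sets were studied by Dilworth, Howard, and Roberts (1999), and intersections of affine copies of a convex set by Kabluchko, Marynych, and Molchanov (2022). Our geometric argument uses a penalized maximization in the style of Ekeland (1974) and the minimum-variance representations of Cassels (1975).

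The next section sets up the model. The three sections after it give the agent, the lower bound, and the geometric theorem that connects them. We then prove the characterization and examine its hypotheses.

## Formal Model

Throughout, $d\ge1$ is fixed, $B(x,r)$ is an open Euclidean ball, and $\mathrm{vol}$ is Lebesgue measure. A *region* is a nonempty bounded subset of $\mathbb{R}^d$ that equals the interior of its closure. A nonempty finite intersection of regions is a region. Every point outside a region is a limit of points outside its closure. A *concept class* is any set of regions.

**Definition 1** (Shaped search problem; Chhabra, Stefankovic, & Jacobs, 2007)**.** *Let $1/R\le\gamma<1$ and $k=\lceil\log_{1/\gamma}R\rceil$. A shaped search problem for a class $\mathcal C$ consists of concepts $S=S_0\supseteq S_1\supseteq\dots\supseteq S_k=T$ in $\mathcal C$ with $\mu(S_i)=\gamma^i$ for $i<k$ and $\mu(T)=1/R$, where $\mu=\mathrm{vol}/\mathrm{vol}(S)$.*

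The agent knows $S$, $\gamma$, and $R$, and may be randomized. It queries membership oracles $O_1,\dots,O_k$ for $S_1,\dots,S_k$ and may not return to an earlier oracle. Its *regret* is the number of queries up to and including the first one that lies in $T$. Computation is not counted. Uniform sampling from $S$ has expected regret $R$.

A class has *logarithmic regret* if some agent has, on all of its problems, expected regret $O(\frac1\gamma\log_{1/\gamma}R)$ for $\gamma\le1/2$ and $O(\lceil\log_2R\rceil)$ for $\gamma>1/2$. These are the optimal rates for intervals. The constants may depend on $d$ and on the class.

A class has *linear regret* if for every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $R$, every agent has expected regret at least $cR$ on some problem with parameters $\gamma$ and $R$.

**Definition 2** (Distortion)**.** *Let $0<\delta\le1$. An affine map $g(x)=x+Mx+v$ is a $\delta$-distortion of a region $K$ if*
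$$\|M\|<\delta\qquad\text{and}\qquad \sup_{x\in K}|g(x)-x|<\delta\operatorname{diam}K,$$
*where $\|\cdot\|$ is the operator norm. We call $g(K)$ a $\delta$-copy of $K$. The class $\mathcal C_\delta$ consists of the nonempty finite intersections of $\delta$-copies of a single concept $K\in\mathcal C$, as $K$ ranges over $\mathcal C$.*

Note that $\mathcal C\subseteq\mathcal C_\delta$. Displacements are small relative to the diameter of a concept, though not necessarily relative to its width. The number of copies in an intersection is not restricted.

**Definition 3** (Solidity and $\delta$-convexity)**.** *The solidity of a region $K$ is $\mathrm{vol}(K)/\mathrm{vol}(\operatorname{conv}K)$. The region is $\delta$-convex if for every two distinct points $a,b\in\mathbb{R}^d$ there is a point $z\notin\{a,b\}$ such that every $\delta$-copy of $K$ containing $a$ and $b$ also contains $z$.*

A convex region has solidity 1. It is $\delta$-convex for every $\delta$, with $z$ the midpoint of $a$ and $b$. We will need the fact that distortions compose.

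**Lemma 1.** *Let $\delta\le1/2$, and let $K$ be a nonempty finite intersection of $\delta$-copies of $K_0$. Then every $\delta$-copy of $K$ is a finite intersection of $4\delta$-copies of $K_0$ (with Definition 2 read verbatim if $4\delta>1$). In particular, if $K_0$ is $4\delta$-convex then $K$ is $\delta$-convex.*

*Proof.* Write $K=\bigcap_jg_j(K_0)$ and $D=\operatorname{diam}K_0$, and let $g$ be a $\delta$-distortion of $K$. Then $g(K)=\bigcap_j g(g_j(K_0))$. The linear part of $g\circ g_j$ is within $2\delta+\delta^2<4\delta$ of the identity.

The set $g_j(K_0)$ contains $K$ and has diameter at most $(1+\delta)D$. Comparing any $y\in g_j(K_0)$ with a point of $K$ gives $|g(y)-y|\le2\delta(1+\delta)D\le3\delta D$. Hence $g\circ g_j$ is a $4\delta$-distortion of $K_0$. For the last claim, use for $K$ the point $z$ that works for $K_0$. □

## Finding a Point in a Solid Concept

We begin with the positive result. The agent remembers $d+1$ rewarded behaviors that are well spread out, and it generates new behaviors by extrapolating from them.

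Let $c_d=\frac14(8d)^{-d/2}$. Points $p_0,\dots,p_d$ of a region $K$ form a *frame* for $K$ if
$$|\det(p_1-p_0,\dots,p_d-p_0)|\ge c_d\,\mathrm{vol}(K).$$
A *variation* of the frame is a random point $p_0+\sum_jt_j(p_j-p_0)$. To generate it, choose an integer $m\ge1$ with probability $2^{-m}$, and then choose $t$ uniformly from $[-2^m,2^m]^d$.

**Lemma 2.** *For every $\alpha>0$ there are $\beta_1,\beta_2>0$, depending only on $d$ and $\alpha$, such that the following hold for every region $K$ of solidity at least $\alpha$.*

*(i) With probability at least $\beta_1$, $d+1$ independent uniform points of $K$ form a frame.*

*(ii) A variation of any frame for $K$ has density at least $\beta_2/\mathrm{vol}(K)$ on $K$.*

*Proof.* Let $V=\mathrm{vol}(K)$. Every simplex with vertices in $K$ lies in $\operatorname{conv}K$, so its determinant is at most $\Delta=d!\,V/\alpha$ in absolute value.

For (i), fix $p_0$ and let $\Sigma=\mathbb E\,(X-p_0)(X-p_0)^{\top}$ with $X$ uniform in $K$. By Markov's inequality, at least half of $K$ lies in the ellipsoid $(x-p_0)^\top\Sigma^{-1}(x-p_0)\le2d$. This ellipsoid has volume at most $(8d)^{d/2}\sqrt{\det\Sigma}$, so $\sqrt{\det\Sigma}\ge2c_dV$. For independent uniform $p_1,\dots,p_d$, the classical identity $\mathbb E\det^2=d!\det\Sigma$ gives $\mathbb E\det^2\ge4c_d^2V^2$. Since $|\det|\le\Delta$, the points form a frame with probability at least $3(c_d\alpha/d!)^2$.

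For (ii), write $x\in K$ as $p_0+\sum_jt_j(p_j-p_0)$. Cramer's rule gives $|t_j|\le\Lambda:=d!/(c_d\alpha)$. The choice $m=\lceil\log_2\Lambda\rceil$ alone contributes density at least $(2\Lambda)^{-1}(4\Lambda)^{-d}\Delta^{-1}$ at $x$. □

---

**Algorithm 1** An agent that does not depend on the concept class.

**Require:** $S$, $\gamma$, $R$, and the oracles $O_1,\dots,O_k$.

1. Let $s$ be the least positive integer with $\gamma^s\le1/2$. Choose a frame for $S$.
2. For each $i=s,2s,\dots$ with $i<k$, query $O_i$ with independent variations of the current frame until some $d+1$ rewarded points form a frame for $S_i$. Make this the current frame.
3. Query $O_k$ with independent variations of the current frame until one is rewarded.

---

The agent can recognize a frame for $S_i$ because it knows $\mathrm{vol}(S_i)$. Suppose that all concepts have solidity at least $\alpha$, and put $\Gamma=\gamma^s$. In each stage, the new concept has at least a fraction $\Gamma$ of the volume of the concept for which the agent holds a frame. By Lemma 2(ii), the distribution of each query is a mixture in which the uniform distribution on the new concept has weight $\beta_2\Gamma$.

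Group the draws from this uniform component into consecutive blocks of $d+1$. By Lemma 2(i), each block is a frame with probability at least $\beta_1$. A stage therefore uses at most $(d+1)/(\beta_1\beta_2\Gamma)$ queries in expectation. There are $\lceil k/s\rceil=\lceil\log_{1/\Gamma}R\rceil$ stages. Finally, $\Gamma=\gamma$ if $\gamma\le1/2$, and $1/4<\Gamma\le1/2$ otherwise. We have proved the following.

**Theorem 1.** *If every concept of a class has solidity at least $\alpha>0$, then Algorithm 1 has logarithmic regret on that class, with a constant depending only on $d$ and $\alpha$.*

## Hiding a Target Behind a Decoy

We next show that one concept made of two small, distant pieces is enough to defeat every agent. The pieces may have any shapes and any ratio of volumes. A *similarity* is a map $x\mapsto Ax+v$ in which $A$ is a positive multiple of an orthogonal matrix.

**Theorem 2.** *Let $0<\delta\le1/2$, let $a\ne b$, and put $\varepsilon=\delta|a-b|/10$. Let $W$ be a region with*
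$$\{a,b\}\subseteq W\subseteq B(a,\varepsilon)\cup B(b,\varepsilon).$$
*Consider the nonempty finite intersections of sets $g(W)$, where $g$ is a similarity and a $\delta$-distortion of $W$. This class has linear regret, even if the agent may query the oracles in any order.*

*Proof.* Rescale so that $|a-b|=1$, and hence $\varepsilon\le1/20$. We use only similarities of the form
$$x\mapsto p+A(x-p)+v,\qquad p\in\{a,b\},\quad\|A-I\|\le4\varepsilon,\quad|v|\le\varepsilon.$$
These move points of $W$ by less than $6\varepsilon$, so they are $\delta$-distortions. For a set $X$, write $X^a=X\cap B(a,\varepsilon)$ and $X^b=X\cap B(b,\varepsilon)$. Fix $\sigma\in(0,\varepsilon/2]$ with $B(a,2\sigma)\cup B(b,2\sigma)\subseteq W$.

*Step 1: reducing the diameter of one piece.* We claim that for each $\tau>0$ there is a concept $V(\tau)\subseteq W$ with
$$B(a,\sigma)\subseteq V(\tau),\qquad b\in V(\tau),\qquad V(\tau)^b\subseteq B(b,\tau).$$

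Let $N$ be a finite set of unit vectors such that every $x$ satisfies $\langle n,x\rangle\ge|x|/2$ for some $n\in N$. For each $n\in N$, choose $y_n\in W^b$ with $\langle n,y_n\rangle>\sup_{y\in W^b}\langle n,y\rangle-\tau/4$.

There is a similarity $h_n(x)=a+A_n(x-a)$ with $h_n(b)=y_n$ and $\|A_n-I\|=|y_n-b|<\varepsilon$. It is obtained by rotating in a plane through $a,b,y_n$ and then dilating (for $d=1$, by dilating only). Its inverse satisfies $\|A_n^{-1}-I\|\le2\varepsilon$. Put
$$V(\tau)=W\cap\bigcap_{n\in N}h_n^{-1}(W).$$
This set contains $b$ and $B(a,\sigma)$.

Let $x\in V(\tau)^b$. The point $h_n(x)=y_n+A_n(x-b)$ lies in $W$ and is within $3\varepsilon$ of $b$, so it lies in $W^b$. Therefore $\langle n,A_n(x-b)\rangle<\tau/4$ for every $n\in N$. A suitable $n$ gives $(1/2-\varepsilon)|x-b|<\tau/4$, and so $|x-b|<\tau$. This proves the claim. Let $V'(\tau)$ be the corresponding concept with $a$ and $b$ exchanged.

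*Step 2: prescribing the volume of one piece.* Let $D_s$ be the dilation with center $b$ and ratio $1+s$, where $0\le s\le4\varepsilon$. Every $D_s(W)$ contains $B(b,2\sigma)$. For an open set $Q\subseteq W^a$, the volume of $Q\cap D_s(W)$ is continuous in $s$ and equals $\mathrm{vol}(Q)$ at $s=0$. It vanishes at $s=4\varepsilon$, because then
$$D_s(W)\subseteq B(a+4\varepsilon(a-b),2\varepsilon)\cup B(b,2\varepsilon),$$
and both balls miss $B(a,\varepsilon)$. So one more intersection reduces $Q$ to any smaller volume, or to the empty set, while retaining $B(b,2\sigma)$. The same holds with $a$ and $b$ exchanged.

*Step 3: the shaping sequence.* Fix $\gamma\in(0,1)$. For $\tau_1\le\sigma$, put $S=V'(\sigma/2)\cap V(\tau_1)$. Then $S=Q_0\cup U$, where
$$Q_0=V'(\sigma/2)^a\subseteq B(a,\sigma/2),\qquad U=V(\tau_1)^b\subseteq B(b,\tau_1).$$
The set $Q_0$ is nonempty and does not depend on $\tau_1$. Choose $\tau_1$ so small that $\mu(Q_0)\ge\gamma$, where $\mu=\mathrm{vol}/\mathrm{vol}(S)$. Then choose $\tau>0$ with $B(b,2\tau)\subseteq U$, so that $\tau\le\sigma/2$. None of these choices depends on $R$.

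Let $R>1/\gamma$ be so large that $1/R\le\mu(V(\tau)^b)$. Step 2, applied to $V(\tau)^b$, gives a concept $E\supseteq B(a,\sigma)$ whose piece $F=E^b$ lies in $B(b,\tau)$ and has $\mu(F)=1/R$. For $|v|<\tau$ we have $Q_0-v\subseteq B(a,\sigma)$, $U-v\subseteq B(b,\varepsilon)$, and $F+v\subseteq U$. Consequently
$$S\cap(E+v)=Q_0\cup(F+v).$$

Apply Step 2 repeatedly to obtain sets $Q_i=Q_{i-1}\cap D_{s_i}(W)$ with $\mu(Q_i)=\gamma^i-1/R$ for $1\le i<k$ and $Q_k=\emptyset$. The concepts
$$S_i=S\cap(E+v)\cap\bigcap_{j\le i}D_{s_j}(W)=Q_i\cup(F+v)$$
form a shaped search problem with target $T=F+v$. The decoys $Q_i$ do not depend on $v$.

*Step 4: the regret.* Draw $v$ uniformly from $B(0,\tau)$, and put $\beta=\mu(B(0,\tau))$. Any fixed point lies in $F+v$ with probability at most $1/(\beta R)$.

Fix the random bits of the agent, and run it with oracles for $Q_1,\dots,Q_k$. The resulting queries do not depend on $v$. They agree with the queries of the true run up to and including the first query in $T$. Hence the regret is at most $q$ with probability at most $q/(\beta R)$. Taking $q=\lfloor\beta R/2\rfloor$ shows that the expected regret is at least $\beta R/4$ for some $v$. The order of the oracles was not used. □

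A compactness argument supplies the concept $W$.

**Lemma 3.** *Let $\mathcal G$ be a family of regions that contains all sufficiently small translates of each of its members, and let $a\ne b$. Suppose that for every $z\notin\{a,b\}$, some member contains $a$ and $b$ but not $z$. Then for every $\varepsilon>0$, some finite intersection $W$ of members satisfies $\{a,b\}\subseteq W\subseteq B(a,\varepsilon)\cup B(b,\varepsilon)$.*

*Proof.* A point outside a region is a limit of points outside its closure. After a small translation, the member $G_z$ chosen for $z$ therefore still contains $a$ and $b$, while its closure misses $z$. Fix one such member $G$. The compact set $\overline G\setminus(B(a,\varepsilon)\cup B(b,\varepsilon))$ is covered by finitely many of the open sets $\mathbb{R}^d\setminus\overline{G_z}$. Intersect $G$ with the corresponding members. □

## From Three Points to Solidity

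It remains to connect the upper and lower bounds. The lower bound applies when $\delta$-convexity fails, whereas the agent needs solidity. A $\delta$-convex region may be disconnected, and the third point in Definition 3 may lie anywhere. Nevertheless, this weak condition controls the volume of the convex hull.

**Theorem 3.** *For $0<\delta\le1$, every $\delta$-convex region in $\mathbb{R}^d$ has solidity at least $(\delta/128)^d$.*

Fix a $\delta$-convex region $K$. The *depth* of a point is $\rho(x)=\operatorname{dist}(x,\mathbb{R}^d\setminus K)$. Let $o$ be a deepest point, and put
$$r=\rho(o),\qquad\eta=\delta/8,\qquad L=r/\eta.$$
We first show that the third point must be deep. We then choose a pair of points for which there is no room for such a third point, unless the pair is close together.

**Lemma 4.** *Let $a,b\in K$ with $|a-b|\ge L$. There is a point $z\notin\{a,b\}$ such that, writing $z=(1-t)a+tb+n$ with $n\perp b-a$,*
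$$\rho(z)\ge|1-t|\,\rho(a)+|t|\,\rho(b)+\eta|n|.\tag{1}$$

*Proof.* Let $z$ be the point given by $\delta$-convexity. Define an affine function $\lambda$ as follows. Set $\lambda(a)=\pm\rho(a)$ and $\lambda(b)=\pm\rho(b)$, with the signs of $1-t$ and $t$ respectively. Let the component of its gradient perpendicular to $b-a$ be $\eta n/|n|$, or $0$ if $n=0$. Then $\lambda(z)$ is the right side of (1).

We have $|\nabla\lambda|\le2r/L+\eta=3\eta$. With $D=\operatorname{diam}K\ge L$, we also have $|\lambda|\le r+3\eta D\le4\eta D$ on $K$.

For a vector $e$ with $|e|<1$, let $h(x)=x+\lambda(x)e$, and write its linear part as $I+M$. Then $\|M\|\le3\eta\le3/8$. The inverse $g=h^{-1}$ satisfies $g(x)-x=(I+M)^{-1}(x-h(x))$. Its linear part is therefore within $\frac85\cdot3\eta<\delta$ of the identity, and it moves points of $K$ by at most $\frac85\cdot4\eta D<\delta D$. Thus $g$ is a $\delta$-distortion of $K$.

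By the definition of depth, $h(a),h(b)\in K$, so $g(K)$ contains $a$ and $b$. It therefore contains $z$, which means that $z+\lambda(z)e\in K$. As $e$ was arbitrary, $B(z,\lambda(z))\subseteq K$. □

**Lemma 5.** *For every $y\in\operatorname{conv}K$, the point $x_0=(o+y)/2$ is within $3L$ of a point of depth at least $r/2$.*

*Proof.* Write $y$ as a finite convex combination of points of $K$, and let $\theta>0$ be the least depth of these points. The set $K_\theta=\{x:\rho(x)\ge\theta\}$ is compact and contains these points and $o$.

For a finitely supported probability measure $\nu$ on $K_\theta$, let $m$ be its mean and $\bar\rho$ its average depth, and put
$$\Phi(\nu)=\bar\rho-\frac{r}{8L^2}\,|m-x_0|^2 .$$
Choose $\nu$ to maximize $\Phi$ and, among the maximizers, to minimize $\int|x|^2\,d\nu$. Such a measure exists because the convex hull of the compact set $\{(x,\rho(x),|x|^2):x\in K_\theta\}$ is compact.

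Placing half of the mass at $o$ and half on the points representing $y$ gives mean $x_0$ and $\Phi\ge r/2$. Since $\bar\rho\le r$, the maximizer satisfies
$$\bar\rho\ge r/2,\qquad|m-x_0|\le2L.$$
Let $p=\frac{r}{4L^2}(m-x_0)$, so that $|p|\le\eta/2$. For $x\in K_\theta$, the derivative of $\Phi$ along the segment from $\nu$ to the point mass at $x$ is nonpositive. This says that
$$\rho(x)\le\bar\rho+\langle p,x-m\rangle\qquad\text{for all }x\in K_\theta.\tag{2}$$
The two sides of (2) have the same $\nu$-average, so equality holds at every atom of $\nu$.

Suppose that two atoms $a,b$ satisfy $|a-b|\ge L$, and let $z$ be given by Lemma 4. By (1), $\rho(z)\ge\theta$, so (2) applies to $z$. Using equality at $a$ and $b$, we obtain
$$|1-t|\rho(a)+|t|\rho(b)+\eta|n|\ \le\ \rho(z)\ \le\ (1-t)\rho(a)+t\rho(b)+\tfrac{\eta}{2}|n|.$$
This forces $n=0$, $0\le t\le1$, and $\rho(z)=(1-t)\rho(a)+t\rho(b)$. Since $z\notin\{a,b\}$, in fact $0<t<1$.

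For a small $s>0$, move mass $s(1-t)$ from $a$ and mass $st$ from $b$ to $z$. This preserves $m$ and $\bar\rho$, and it lowers $\int|x|^2\,d\nu$ by $st(1-t)|a-b|^2$. That contradicts the choice of $\nu$.

Hence all atoms are within $L$ of one another. They are therefore within $L$ of $m$ and within $3L$ of $x_0$. At least one of them has depth at least $\bar\rho\ge r/2$. □

*Proof of Theorem 3.* Choose a maximal set of points of depth at least $r/2$ whose pairwise distances are at least $r$. Suppose that it has $J$ points. The balls of radius $r/2$ around them are disjoint and lie in $K$. By Lemma 5 and maximality, the balls of radius $4L>3L+r$ around them cover $(o+\operatorname{conv}K)/2$. With $\omega$ the volume of the unit ball,
$$2^{-d}\,\mathrm{vol}(\operatorname{conv}K)\le J\omega(4L)^d=(8/\eta)^d\,J\omega(r/2)^d\le(8/\eta)^d\,\mathrm{vol}(K).$$
The solidity is thus at least $(\eta/16)^d=(\delta/128)^d$. □

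## Convexity is Necessary and Sufficient

We can now prove the main result.

**Theorem 4.** *Let $\mathcal C$ be any class of regions in $\mathbb{R}^d$. Exactly one of the following holds.*

*(a) For some $\delta\in(0,1]$, every concept of $\mathcal C$ is $\delta$-convex. In this case every concept of $\mathcal C_{\delta/4}$ has solidity at least $(\delta/512)^d$, and Algorithm 1 has logarithmic regret on $\mathcal C_{\delta/4}$.*

*(b) There is no such $\delta$. In this case, for every $\delta\in(0,1]$, the class $\mathcal C_\delta$ has linear regret and contains concepts of arbitrarily small solidity.*

*Proof.* In case (a), Lemma 1 shows that every concept of $\mathcal C_{\delta/4}$ is $(\delta/4)$-convex. Theorem 3 bounds its solidity, and Theorem 1 bounds the regret.

In case (b), fix $\delta$ and choose $K\in\mathcal C$ that is not $(\delta/4)$-convex. There are then points $a\ne b$ for which the $(\delta/4)$-copies of $K$ satisfy the hypothesis of Lemma 3. (Small translates of copies are copies, because the inequalities in Definition 2 are strict.) Lemma 3 gives a finite intersection $W$ of these copies to which Theorem 2 applies with parameter $\delta/4$. By Lemma 1, the resulting class is contained in $\mathcal C_\delta$. Hence $\mathcal C_\delta$ has linear regret. By Theorem 1, its solidities cannot be bounded away from zero. □

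Each of the four statements in the introduction holds in case (a) and fails in case (b), so they are equivalent. In particular, if any agent robustly improves on blind search by more than a constant factor, for even one value of $\gamma$, then Algorithm 1 robustly improves on it exponentially for every fixed $\gamma$. Since Theorem 2 allows the oracles to be queried in any order, the classification is also unchanged if the agent may return to earlier criteria.

When the class has no preferred position, orientation, or scale, and criteria can be combined, we obtain the conjecture in its literal form.

**Theorem 5.** *Let $\mathcal C$ be a class of regions that is closed under similarities and under nonempty intersections of pairs. If every concept is convex, then $\mathcal C$ has logarithmic regret. If even one concept is not convex, then $\mathcal C$ has linear regret.*

*Proof.* The first claim follows from Theorem 1. For the second, let $K\in\mathcal C$ be non-convex and fix $a\ne b$. By Lemma 3 and Theorem 2, it suffices to find, for each $z\notin\{a,b\}$, a similar copy of $K$ that contains $a$ and $b$ but not $z$.

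Suppose first that $z$ is not on the segment $[a,b]$. Choose a unit vector $n$ with $\langle n,a-z\rangle>0$ and $\langle n,b-z\rangle>0$. For large $s$, the ball $B(z+sn,s)$ contains $a$ and $b$, and it has $z$ on its boundary. A largest open ball in $K$ has a boundary point outside $K$. A similarity taking the latter ball and point to $B(z+sn,s)$ and $z$ gives the required copy.

Now suppose that $z=(1-t)a+tb$ with $0<t<1$. If $(1-t)x+ty\in K$ for all $x,y\in K$, then repeated subdivision shows that $K$ contains a dense subset of every segment between two of its points. Then $\overline K$ is convex, and so is its interior $K$, a contradiction. Hence some $x,y\in K$ have $(1-t)x+ty\notin K$. A similarity taking $x$ to $a$ and $y$ to $b$ gives the required copy. □

## The Role of the Hypotheses

Four examples show why the theorems take the form that they do.

*Distortions cannot be omitted from Theorem 4.* The map $\varphi(x,y)=(x,y+x^2)$ preserves area. The images of convex regions under $\varphi$ have logarithmic regret, since the agent can undo $\varphi$. Yet the image of $(-1,1)\times(0,w)$ has area $2w$ and a convex hull of area at least 1. The class therefore falls under case (b), and arbitrarily small distortions raise its regret to linear.

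*Intersections cannot be omitted from either theorem.* Consider unions of two intervals of equal length with disjoint closures. This class is invariant under all invertible affine maps, and its solidities approach zero. If $\gamma>1/2$, each interval of $S_i$ must contain exactly one interval of $S_{i+1}$. An agent that searches only in the left interval of $S$ therefore has regret $O(\log R)$.

*Theorem 3 is optimal up to the constant 128.* Let $\delta<1/4$, and suppose that a region of diameter $D$ contains a ball $B(o,2\delta D)$. The inverse of a $\delta$-distortion moves its points by less than $4\delta D/3$, so every $\delta$-copy contains $B(o,\delta D/2)$. The region is thus $\delta$-convex, whatever its shape. The union of $B(0,4\delta)$ with a very thin spherical shell of outer radius 1 is an example, and its solidity is arbitrarily close to $(4\delta)^d$. In particular, Theorem 4 would be false with exact convexity.

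*Translations and dilations alone do not suffice in Theorem 5.* Take the nonempty finite intersections of translated and positively dilated copies of the non-convex dart $\{(x,y):-|x|<y<3-4|x|\}$. Each has the form $\{f(x)<y<u-4|x-x_0|\}$ with $f$ a 1-Lipschitz function. With $H=u-f(x_0)$, its area is at least $H^2/5$, and it fits in a rectangle with sides $2H/3$ and $4H/3$. Its solidity exceeds $1/5$, so the class has logarithmic regret.

## Summary

We have classified all classes of regions in a fixed Euclidean space according to whether shaping helps robustly. When the slightly distorted concepts fill a fixed fraction of their convex hulls, an agent that extrapolates from a few rewarded behaviors achieves logarithmic regret. Otherwise, some shaping sequences leave every agent within a constant factor of blind search. For classes closed under intersections and similarities, the dividing line is exact convexity, as Chhabra, Stefankovic, and Jacobs conjectured.

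These results concern worst-case shaping sequences, so they do not prevent a well-chosen sequence from teaching a non-convex target. They also leave open the best dependence on the dimension, which is far from polynomial in our analysis of Algorithm 1, and the case of arbitrary measurable concepts.
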